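# Black-Box Lower Bounds on Fine Solves and Data Exchange in Parallel Augmented Subspace Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel augmented subspace method of Xu, Xie and Zhang assigns each of the first $m$ eigenpairs of a $d$-dimensional elliptic problem to its own process. A process uses a coarse space of dimension $N_H\ge m$, solves linear problems on a fine space, and exchanges no data. We bound what any process can achieve if it reaches the fine operator only through $q$ products or unshifted solves and receives $B$ bits. Put $w=m(m/N_H)^{2/d}$ and $L=\log(1/\varepsilon)$. Assume that $w$, $L$ and the ratio of fine to coarse dimension exceed a constant, and that $L^2\ge\log m$. For every coarse space we construct small nonlocal perturbations of the finite element operator for which half of the processes need $q\ge cw$ or $B\ge cwL\min\{1,L/q\}$ to reach accuracy $\varepsilon$. With $N_H=O(m)$ and no data exchange, this means order $m^2$ fine operations. On these examples we determine the trade-off with its exact leading constant when $q\ll w$ and $L\gg\log m$.

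## 1. Introduction

When many eigenpairs of an elliptic operator are wanted, a block eigensolver spends much of its time keeping its iterates orthogonal. For $m$ eigenpairs this takes order $m^2$ inner products of fine vectors per step, and it forces the processes to communicate. The multilevel correction scheme of Lin and Xie [9] replaces the fine eigenvalue problem by fine linear problems and by eigenvalue problems on an augmented coarse space. Xu, Xie and Zhang [15] observed that this correction can be run for each eigenpair separately, so that no data are exchanged after an initial coarse eigensolve. Under a smallness condition on the coarse mesh size, each process reaches accuracy $\varepsilon$ in $O(|\log\varepsilon|)$ corrections, and their work estimate has a constant independent of $m$ [15, Theorem 4.1 and Remark 4.1]. They also suggest that in practice the size of the coarse space need only slightly exceed $m$ [15, Remark 3.1].

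Dang, Wang, Xie and Zhou [3] improved the convergence factor for exact solves from first to second order in the coarse mesh size. The package PASE [8] extends the method to batches of eigenpairs. These works treat particular iterations, and their estimates require the coarse mesh to be fine relative to a spectral gap. They leave open whether a better process, perhaps with memory or randomization, can avoid this requirement, and how much data exchange is needed otherwise. Lower bounds against all randomized algorithms are known in the matrix-vector model for extreme eigenpairs and for linear systems [2, 4, 12]. They involve neither a coarse space nor solves with the operator.

The purpose of this paper is to answer both questions for methods that use the fine operator as a black box. Let $N_H\ge m$ and $N_h$ be the coarse and fine dimensions, and put

$$w=m\,(m/N_H)^{2/d},\qquad L=\log(1/\varepsilon).\tag{1.1}$$

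Assume that $w$, $L$ and $N_h/N_H$ are large enough and that $L^2\ge\log m$. We perturb the finite element operator by a small relative amount without changing the coarse problem. For at least half of the first $m$ eigenfunctions there is then an integer $n\ge cw$ with the following property. Any process that computes the eigenfunction with $q\ll n$ fine products or solves must receive at least

$$(1-o(1))\,4nq\log_2\cosh\frac{L}{2q}\tag{1.2}$$

bits (Theorem 4.1). If $L\gg\log n$, then (1.2) bits from a sender who knows the operator also suffice on these examples (Theorem 5.1).

In particular, a process that receives nothing needs order $w$ fine operations. This remains true if only the eigenvalue is wanted, to relative accuracy $m^{-6}$ (Theorem 4.2). If $L\ll w$, a process restricted to the $O(L)$ solves of [15] must receive order $w$ numbers of $L$ bits each.

The perturbations are not differential operators. Some such restriction is unavoidable, because locality allows an elliptic solution operator to be recovered from polylogarithmically many well-chosen solves [11]. The perturbations do preserve the energy norm, the growth of the eigenvalues and the approximation constants of all levels, up to factors close to one.

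The proof hides a random unitary matrix in the fine problem and follows the characteristic polynomial of the part that a process has explored. Conditioning a Haar matrix on adaptive queries is the method of Dereziński, Epperly and Meyer [4, Theorem 3.1], who treat one-sided queries. Our factorization of the polynomial is an adaptive version of those in [1, 7]. The resulting trade-off resembles the one for inverting a permutation with advice [6, 16].

The paper is arranged as follows. Section 2 sets up the finite element problem and the computational model. Section 3 treats random unitary matrices. Section 4 constructs the examples and derives the work estimates, and Section 5 discusses their sharpness. Section 6 contains concluding remarks.

## 2. Finite element problem and computational model

This section fixes the notation and states what a process may do. The letters $c$ and $C$ denote positive constants independent of $m$, $N_H$, $N_h$, $q$ and $\varepsilon$. Logarithms without a subscript are natural.

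Let $\Omega\subset\mathbb R^d$ ($d=2,3$) be a convex polytope, and let $\mathcal A$ be a Lipschitz, symmetric, uniformly positive definite coefficient. Put

$$a(u,v)=\int_\Omega\mathcal A\nabla u\cdot\nabla v,\qquad b(u,v)=\int_\Omega uv .$$

Let $V_h\subset H_0^1(\Omega)$ be the linear finite element space on a quasi-uniform mesh, with dimension $N_h$. Orthogonality, adjoints and operator norms on $V_h$ refer to $b$. Define $A$ by $b(Au,v)=a(u,v)$ and put $T=A^{-1}$. Let $(\lambda_j,u_j)$ be the orthonormal eigenpairs of $A$ in increasing order, and put $\mu_j=1/\lambda_j$. Then

$$c_1j^{2/d}\le\lambda_j\le c_2j^{2/d},\qquad 1\le j\le N_h.\tag{2.1}$$

Indeed, the continuous eigenvalues $\lambda_j^\circ$ satisfy such bounds by Weyl's law. The $L^2$ error estimate gives $0\le1/\lambda_j^\circ-1/\lambda_j\le Ch^2$, and the inverse inequality gives $\lambda_j\le Ch^{-2}$. Hence $1\le\lambda_j/\lambda_j^\circ\le C$. The lower bounds use no property of $A$ other than (2.1).

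The coarse space $V_H\subset V_h$ is any subspace of dimension $N_H\ge m$. Let $T_Hf\in V_H$ be the Galerkin approximation of $Tf$. As in [15], the quality of a subspace $W\subset V_h$ is measured by

$$\eta(W)=\sup_{f\in V_h,\ \|f\|_b=1}\ \inf_{v\in W}\|Tf-v\|_a .$$

Fix $0<\kappa\le1/2$, as small as desired.

**Definition 2.1.** A self-adjoint operator $\tilde A$ on $V_h$, with form $\tilde a(u,v)=b(\tilde Au,v)$, is *admissible* if

$$\tilde a=a\ \text{ on }V_H\times V_H,\qquad\|\tilde AA^{-1}-I\|\le\kappa .$$

Quantities that belong to $\tilde A$ carry a tilde.

**Lemma 2.1.** *For every admissible $\tilde A$ and every subspace $W\subset V_h$,*

$$(1-\kappa)A\le\tilde A\le(1+\kappa)A,\qquad\tilde\eta(W)\le\frac{\sqrt{1+\kappa}}{1-\kappa}\,\eta(W).$$

*Moreover, $0\le\tilde T-T_H\le\Delta I$, where $\Delta=6\eta^2(V_H)$.*

*Proof.* The self-adjoint operator $A^{-1/2}\tilde AA^{-1/2}-I$ is similar to $\tilde AA^{-1}-I$, which gives the first claim. We have $\tilde Tf=Tg$ with $g=A\tilde Tf$ and $\|g\|_b\le\|f\|_b/(1-\kappa)$, which gives the second. Finally, $T_Hf$ is also the Galerkin approximation of $\tilde Tf$. Therefore

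$$b((\tilde T-T_H)f,f)=\|\tilde Tf-T_Hf\|_{\tilde a}^2\le\tilde\eta^2(V_H)\|f\|_b^2\le\Delta\|f\|_b^2.\qquad\square$$

**Definition 2.2.** Let $q\ge1$ and $B\ge0$. A *$(q,B)$-process* is an adaptive randomized algorithm with the following resources.

1. It knows $A$, $b$ and $V_H$, and may perform arbitrary measurable computations.
2. It makes at most $q$ *fine operations*. Each returns $\tilde Av$ or $\tilde A^{-1}v$ for a chosen $v\in V_h$.
3. It reads at most $B$ bits from a sender who knows $\tilde A$ and all data of the process, including its random numbers.

The process *computes the $i$-th eigenfunction to accuracy $\varepsilon$* if its output $v$ satisfies $\|v-u\|\le\varepsilon\|u\|$ for some eigenfunction $u\neq0$ with eigenvalue $\tilde\lambda_i$. The lower bounds hold for both $\|\cdot\|_b$ and $\|\cdot\|_{\tilde a}$. The upper bounds are stated for $\|\cdot\|_b$.

**Remark 2.1.** Algorithm 2 of [15] fits this model with $B=0$, if our $V_H$ is taken to be its initial space. A correction on $V_h$ with an exact solve costs two fine operations. Multigrid cycles with conjugate gradient smoothing are also covered, since a product with the Galerkin matrix of any level costs at most one fine operation. Shifted solves are free on the coarse and augmented spaces. They are not provided on the fine space.

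## 3. Eigenvectors of a random unitary matrix

In this section $U$ is a Haar distributed unitary matrix on $\mathbb C^n$, and $|\cdot|$ is the Euclidean norm. A *query* returns $Uv$ or $U^*v$ for a chosen $v$. The estimates involve the function

$$\Psi(q,L)=2q\log\cosh(L/q).$$

The function $x^{-1}\log\cosh x$ increases, $x^{-2}\log\cosh x$ decreases, and $\log\cosh x\ge x-1$. Hence, for $p\ge q$ and $0<s\le L$,

$$\tfrac45L\min\{1,L/q\}\le\Psi(q,L)\le2L,\qquad\Psi(p,s)\ge\frac{qs^2}{pL^2}\Psi(q,L),\qquad\Psi(p,s)\ge2s-2p.\tag{3.1}$$

### 3.1 The determinant of the explored part

Consider a deterministic algorithm that makes $p<n$ queries. After $k$ queries it knows $U$ on a subspace $D_k$, and $U^*$ on $D_k'=UD_k$. We subtract known components and replace a redundant query by a new one. The next query is then either $Uv$ with a unit vector $v\perp D_k$, or $U^*v'$ with a unit vector $v'\perp D_k'$. In both cases it produces a pair $v'=Uv$, and $D_{k+1}=D_k\oplus\operatorname{span}\{v\}$.

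Given the first $k$ answers, the restriction of $U$ to $D_k^\perp$ is a Haar distributed isometry onto $(D_k')^\perp$. This follows by induction. Such an isometry sends a fixed unit vector to a uniform unit vector. Given that image, the remaining isometry is again Haar distributed, by invariance under the stabilizer of the vector. The same holds for the inverse. In particular, one of $v,v'$ is determined by the past, and the other is uniform on the unit sphere of a space of dimension $n-k$.

Let $P_k$ be the orthogonal projection onto $D_k$, and put

$$U_k=UP_k,\qquad\Phi_k(\zeta)=\det(I-\zeta U_k),\qquad|\zeta|<1.$$

**Lemma 3.1.** *For fixed $\zeta_1,\zeta_2$ in the open unit disc and $s>0$,*

$$\mathbb P\big(|\Phi_p(\zeta_2)|\le e^{-2s}|\Phi_p(\zeta_1)|\big)\le2e^{-(n-p)\Psi(p,s)}.$$

*Proof.* Fix $|\zeta|<1$. Since $U_{k+1}=U_k+v'v^*$,

$$\Phi_{k+1}(\zeta)=(1-\gamma_k)\Phi_k(\zeta),\qquad\gamma_k=\zeta v^*(I-\zeta U_k)^{-1}v'.$$

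Let $x\perp D_k'$ and $f=(I-\zeta U_k)^{-1}x$. The sum $f=x+\zeta U_kf$ is orthogonal, so $|f|^2=|x|^2+|\zeta|^2|P_kf|^2$. Hence $|(I-P_k)f|\le|x|$. Thus $(I-P_k)(I-\zeta U_k)^{-1}$ is a contraction from $(D_k')^\perp$ to $D_k^\perp$.

It follows that, given the past, $\gamma_k$ has the law of $\rho\omega$. Here $0\le\rho<1$ is determined by the past, and $\omega$ is one coordinate of a uniform unit vector in $\mathbb C^N$, with $N=n-k$.

Put $n'=n-p\le N-1$ and let $t>-n'/2$. The phase of $\omega$ is uniform, and $\mathbb E|\omega|^{2j}=j!\,\Gamma(N)/\Gamma(N+j)$. The binomial series and Gauss's summation formula give

$$\mathbb E|1-\rho\omega|^{2t}=\sum_{j\ge0}\binom tj^2\rho^{2j}\,\mathbb E|\omega|^{2j}\le{}_2F_1(-t,-t;N;1)=\frac{\Gamma(N)\Gamma(N+2t)}{\Gamma(N+t)^2}.$$

Since $(\log\Gamma)''(x)\le1/(x-1)$ for $x>1$, the logarithm of the right side is at most

$$\int_0^t\!\!\int_0^t\frac{dx\,dy}{n'+x+y}=(n'+2t)\log(n'+2t)-2(n'+t)\log(n'+t)+n'\log n'.$$

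For $\alpha\in(-1,1)$ take $t=n'\alpha/(1-\alpha)$. The last expression then equals $2t\log(1+\alpha)+n'\log(1-\alpha^2)$. Multiplying the conditional bounds over the $p$ steps, we obtain

$$\mathbb E\left(\frac{|\Phi_p(\zeta)|}{(1+\alpha)^p}\right)^{2t}\le(1-\alpha^2)^{pn'}.$$

Put $\alpha_0=\tanh(s/p)$, and apply Markov's inequality with $\alpha=\alpha_0$ and with $\alpha=-\alpha_0$. Each of the events

$$|\Phi_p(\zeta_1)|\ge(1+\alpha_0)^p,\qquad|\Phi_p(\zeta_2)|\le(1-\alpha_0)^p$$

has probability at most $(1-\alpha_0^2)^{pn'}=e^{-n'\Psi(p,s)}$. If neither occurs, then $|\Phi_p(\zeta_2)/\Phi_p(\zeta_1)|>e^{-2s}$. $\square$

The next lemma shows that an approximate eigenvector in $D_p$ forces one of these rare events. Its quadratic dependence on the residual is what gives the exact constant in (1.2).

**Lemma 3.2.** *Let $p\ge2$ and $0<\tau\le1/2$. Let $\mathcal Z$ consist of $\lceil\pi p/\tau^2\rceil$ equally spaced points on the unit circle, and put $r_1=1-1/p$ and $r_2=1-\tau^2/p$. Suppose that $|Uy-z_0y|\le\tau/p$ for a unit vector $y\in D_p$ and some $|z_0|=1$. Then there is $z\in\mathcal Z$ with*

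$$|\Phi_p(r_2\bar z)|\le(6\tau)^2|\Phi_p(r_1\bar z)|.$$

*Proof.* We may take $z_0$ to minimize $|Uy-z_0y|$ on the circle. Then $\bar z_0y^*Uy$ is real, and

$$0\le1-\bar z_0y^*Uy=\tfrac12|Uy-z_0y|^2\le\tau^2/(2p^2).$$

Choose $z\in\mathcal Z$ with $|z-z_0|\le\tau^2/p$. Let $U_D$ be the compression of $U$ to $D_p$, and put

$$F_0=I-\bar z_0U_D,\qquad F_1=I-r_1\bar zU_D,\qquad F_2=I-r_2\bar zU_D,\qquad M=F_1^{-1}F_2 .$$

These $p\times p$ matrices commute, and $\det M=\Phi_p(r_2\bar z)/\Phi_p(r_1\bar z)$.

We have $|F_0y|,|F_0^*y|\le\tau/p$ and $\|F_2-F_0\|\le2\tau^2/p$. Therefore

$$|F_2y|,\ |F_2^*y|\le2\tau/p,\qquad|y^*F_2y|\le5\tau^2/(2p).$$

Since $\|F_1^{-1}\|\le p$, it follows that $|My|,|M^*y|\le2\tau$. Also $r_2-r_1\ge3/(4p)$ and

$$(r_2-r_1)M=r_2F_2-r_1F_2F_1^{-1}F_2 .$$

Hence $|y^*My|\le9\tau^2$.

Von Neumann's inequality [13] bounds the norm of a rational function of a contraction by its maximum on the closed unit disc. It gives $\|M\|\le(1+r_2)/(1+r_1)\le(1-\frac1{2p})^{-1}$, so $\|M\|^k\le2$ for $0\le k\le p$. In an orthonormal basis that begins with $y$, write

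$$M=\begin{pmatrix}y^*My&f^*\\ g&M'\end{pmatrix},\qquad|f|,|g|\le2\tau .$$

Then $|\det M|=|y^*My\,\det M'-f^*\operatorname{adj}(M')g|\le18\tau^2+8\tau^2\le(6\tau)^2$. $\square$

### 3.2 Lower bounds for queries and received bits

**Theorem 3.1.** *Let $q,j\ge1$, $p=q+j<n$ and $s=\log\frac{j}{18p\varepsilon}>0$. Suppose that a randomized algorithm makes $q$ queries, reads $B$ bits from a sender who knows $U$ and its random numbers, and outputs $x$. The probability that $|x-u|\le\varepsilon|u|$ for some eigenvector $u\ne0$ of $U$ is at most*

$$2^B\,p\,\varepsilon^{-2}\,e^{-(n-p)\Psi(p,s)}.$$

*Proof.* Fix the random numbers, and replace the message by a fixed string of $B$ bits. If the original algorithm succeeds, then one of these $2^B$ deterministic algorithms succeeds. It therefore suffices to treat a deterministic algorithm with $B=0$.

Append $j$ queries that apply $U$ to $x,Ux,\dots,U^{j-1}x$. These $j$ vectors then lie in $D_p$. Suppose that $Uu=z_0u$ and $|x-u|\le\varepsilon|u|$, and put $y=\sum_{l<j}\bar z_0^{\,l}U^lx$. Then

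$$|y|\ge j(1-\varepsilon)|u|,\qquad|Uy-z_0y|=|(\bar z_0^{\,j}U^j-I)(x-u)|\le2\varepsilon|u|.$$

Since $\varepsilon<1/18$, Lemma 3.2 applies to $y/|y|$ with $\tau=3p\varepsilon/j=e^{-s}/6$. Apply Lemma 3.1 at each $z\in\mathcal Z$ and sum. As $\tau\ge3\varepsilon$, we have $2|\mathcal Z|\le p\varepsilon^{-2}$. $\square$

**Corollary 3.1.** *For each $\delta\in(0,1)$ there is $K$ with the following property. If $1\le q\le n/K$, $L\ge K$ and $2L^2\ge\log n$, then success with probability at least $1/2$ requires*

$$B\log2\ge(1-\delta)\,n\,\Psi(q,L).$$

*Proof.* Write $o(1)$ for terms that tend to zero uniformly as $K\to\infty$. Take $j=\lceil q/L\rceil$. Then $p\le2q$ and $L-\log(18L+18)\le s\le L$.

If $q\ge\sqrt L$, then $p/q=1+o(1)$. If $q<\sqrt L$, then $2s-2p=(2-o(1))L$. In both cases (3.1) gives

$$(n-p)\Psi(p,s)\ge(1-o(1))\,n\Psi(q,L).$$

Finally, $\log(2p\varepsilon^{-2})\le\log(2n)+2L=o(1)\min\{nL,nL^2/q\}$, which is $o(1)\,n\Psi(q,L)$ by (3.1). $\square$

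Lemma 3.1 also limits what can be learned about the eigenvalues.

**Lemma 3.3.** *An algorithm that makes $p\le n/2$ queries and reads no bits outputs a point of the unit circle within $n^{-2}$ of an eigenvalue of $U$ with probability at most $C/\sqrt{\log n}$.*

*Proof.* We may assume that $n$ is large and that the algorithm is deterministic. Round its output to the nearest point $z$ of a grid of $4n^2$ equally spaced points. On success, $z$ is within $2n^{-2}$ of an eigenvalue. Put $r_1=1-n^{-1}$ and $r_2=1-n^{-2}$, and define, for a contraction $R$,

$$Y(R)=\log\left|\frac{\det(I-r_1\bar zR)}{\det(I-r_2\bar zR)}\right|.$$

For $R=U$, each eigenvalue contributes a factor of modulus at least $1-1/(2n)$ to the quotient. An eigenvalue within $2n^{-2}$ of $z$ contributes at least $n/3$. So $Y(U)+\log2$ is always nonnegative, and it is at least $\log(n/3)$ on success.

Given the answers, the law of $U-U_p$ is invariant under multiplication by scalars of modulus one. The function $\omega\mapsto Y(U_p+\omega(U-U_p))$ is harmonic near the closed unit disc. Hence the conditional mean of $Y(U)$ is $Y(U_p)$.

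Take $s=2\sqrt{\log n}$. By Lemma 3.1, (3.1) and a union bound over the grid, $Y(U_p)\le2s$ outside an event of probability at most $8n^2e^{-4s^2/5}=8n^{-6/5}$. Markov's inequality now bounds the success probability by $8n^{-6/5}+(2s+\log2)/\log(n/3)$. $\square$

## 4. Work estimates for eigenpair-wise parallel methods

We now return to the finite element problem. Throughout this section we assume

$$m\le N_H,\qquad N_h\ge C_0N_H,\qquad w\ge C_0.\tag{4.1}$$

The constant $C_0$, and the constant $c_0>0$ below, depend only on $\kappa$, $d$, $c_1$ and $c_2$.

### 4.1 Construction of the examples

Put $\xi=\kappa/16$. We modify $A$ in three steps.

*Step 1: an eigenspace orthogonal to $V_H$.* By (2.1) there are integers $k_0,k_1\ge1$, depending only on the constants above, with

$$\lambda_{3k_0N_H}\ge2\lambda_m,\qquad(1+\xi)^{k_1}>(c_2/c_1)(1+k_1)^{2/d}.$$

Take $C_0\ge3(k_0+k_1)$. Some $k\in[k_0,k_0+k_1)$ satisfies $\lambda_{3(k+1)N_H}\le(1+\xi)\lambda_{3kN_H}$, since otherwise the product of these ratios would contradict (2.1). Put $\Lambda=\lambda_{3kN_H}$ and $\nu=1/\Lambda$. Then

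$$2\lambda_m\le\Lambda\le CN_H^{2/d}.\tag{4.2}$$

The space $Z=\operatorname{span}\{u_j:3kN_H<j\le3(k+1)N_H\}$ has dimension $3N_H$. It therefore contains orthonormal vectors $y_1,\dots,y_m,y_1',\dots,y_m'$ orthogonal to $V_H$. Let $Q$ be the orthogonal projection onto their span, and put

$$A_1=(I-Q)A(I-Q)+\Lambda Q .$$

*Step 2: rounding the first $m$ eigenvalues.* Put $\ell=16\xi^2\nu$. For $j\le m$ let $\hat\mu_j=\ell\lceil\mu_j/\ell\rceil$ and $\hat\lambda_j=1/\hat\mu_j$. We obtain $A_2$ from $A_1$ by replacing its block on $\operatorname{span}\{u_j,y_j\}$ with

$$\begin{pmatrix}\lambda_j&\beta_j\\ \beta_j&\Lambda\end{pmatrix},\qquad\beta_j^2=(\lambda_j-\hat\lambda_j)(\Lambda-\hat\lambda_j).$$

This block has the eigenvalue $\hat\lambda_j$, with a unit eigenvector $e_j$. Its other eigenvalue is at least $\Lambda$.

*Step 3: hiding the unitary matrices.* A *group* is a maximal set $J\subset\{1,\dots,m\}$ on which $\hat\mu_j$ has a common value $\hat\mu=1/\hat\lambda$. Put $n=\lfloor|J|/2\rfloor$, and call the first $2n$ indices of $J$ *active*.

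Identify each of the real spaces $\operatorname{span}\{e_j\}$ and $\operatorname{span}\{y_j'\}$, taken over the active $j\in J$, isometrically with $\mathbb C^n$. On their sum, $A_2=\operatorname{diag}(\hat\lambda I,\Lambda I)$. We replace this block by

$$\tilde A_J=\begin{pmatrix}\hat\lambda I&\hat\lambda X^*\\ \hat\lambda X&\Lambda I+\hat\lambda XX^*\end{pmatrix},\qquad X=\xi(I+U),\tag{4.3}$$

where $U$ is Haar distributed, independently for each group. This defines $\tilde A$. Direct multiplication shows that

$$\tilde A_J^{-1}=\begin{pmatrix}\hat\mu I+\nu X^*X&-\nu X^*\\ -\nu X&\nu I\end{pmatrix}.\tag{4.4}$$

We write $n_i$ for the number $n$ of the group that contains $i$.

**Proposition 4.1.** *Under (4.1) the following statements hold.*

*(a) The operator $\tilde A$ is admissible.*

*(b) Almost surely, for each active $i\in J$, the eigenspace of $\tilde\lambda_i$ lies in the block of $J$. It has the form $\{(x,\varrho x):Ux=zx\}$, where $z$ is an eigenvalue of $U$ and $|\varrho|\le1$. Moreover, $\hat\mu<\tilde\mu_i\le\hat\mu+\ell/2$ and*

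$$(\tilde\mu_i-\hat\mu)(1-\nu/\tilde\mu_i)=\tfrac\ell8(1+\operatorname{Re}z).\tag{4.5}$$

*(c) There is a deterministic set $\mathcal I$ of at least $m/2$ active indices such that $c_0w\le n_i\le m/2$ and $\hat\mu_i\le m\ell/8$ for all $i\in\mathcal I$.*

*Proof.* (a) No step changes the form on vectors orthogonal to all $y_j$ and $y_j'$. Hence $\tilde a=a$ on $V_H\times V_H$.

The operators $A$ and $A_1$ agree on $Z^\perp$, and on $Z$ both have spectrum in $[\Lambda,(1+\xi)\Lambda]$. So $\|A_1A^{-1}-I\|\le\xi$. Next,

$$\beta_j^2/\lambda_j^2\le\Lambda(\hat\mu_j-\mu_j)\le16\xi^2,$$

so $\|A_2A_1^{-1}-I\|\le4\xi$. Since $\|X\|\le2\xi$ and $\hat\lambda\le\Lambda$, formula (4.3) gives $\|\tilde AA_2^{-1}-I\|\le2\xi+4\xi^2\le3\xi$. Altogether, $\|\tilde AA^{-1}-I\|\le e^{8\xi}-1\le\kappa$.

(b) In an eigenbasis of $U$, the matrix (4.4) splits into $2\times2$ blocks in which $X$ is the scalar $\chi=\xi(1+z)$. The eigenvalues of such a block solve $(\mu-\hat\mu)(\mu-\nu)=\nu|\chi|^2\mu$, which is (4.5).

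By (4.2), $\hat\mu\ge2\nu$. The larger root therefore lies in $[\hat\mu,\hat\mu+\ell/2]$, and it increases strictly with $\operatorname{Re}z$. Its eigenvector is $(1,\varrho)$ with $\varrho=-\nu\chi/(\mu-\nu)$, so $|\varrho|\le1$. The smaller root is at most $\nu$. Almost surely the numbers $\operatorname{Re}z$ are distinct and exceed $-1$.

Thus each group gives $\tilde T$ exactly $2n$ eigenvalues in $(\hat\mu,\hat\mu+\ell/2]$, counted over the reals. An inactive index gives one eigenvalue equal to $\hat\mu$. All remaining eigenvalues of $\tilde T$ are at most $\mu_m$. The values $\hat\mu$ of different groups differ by at least $\ell$, so each group keeps its indices when the eigenvalues are ordered.

(c) By (2.1) and (4.2), there is $C_1$ such that $\hat\mu_j/\ell\le G:=C_1m/w$ for $m/4<j\le m$. These indices therefore meet at most $G$ groups. Take $C_0\ge16C_1$, so that $G\le m/8$.

Among these indices, discard those in groups with fewer than $m/(8G)$ elements, and discard the inactive ones. Each operation removes at most $m/8$ indices. At least $m/2$ remain, and they satisfy $n_i\ge\lfloor w/(16C_1)\rfloor\ge w/(32C_1)$. $\square$

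### 4.2 Lower bounds for the work

In the following statements, probabilities refer to both $\tilde A$ and the random numbers of the process. The bounds therefore apply to every process that succeeds with the stated probability on each admissible operator.

**Theorem 4.1.** *Assume (4.1), and let $\tilde A$ and $\mathcal I$ be as in Proposition 4.1. For each $\delta\in(0,1)$ there is $K$, depending only on $\delta$, with the following property. Let $i\in\mathcal I$, $1\le q\le n_i/K$ and $L\ge\max\{K,\sqrt{\log m}\}$. If a $(q,B)$-process computes the $i$-th eigenfunction to accuracy $\varepsilon$ with probability at least $1/2$, then*

$$B\ge(1-\delta)\,4n_iq\log_2\cosh\frac L{2q}.\tag{4.6}$$

*Proof.* Let $J$ be the group of $i$. The matrices of the other groups are independent of its matrix $U$, so we regard them as random numbers of the process. By (4.3) and (4.4), one application of $U$ and one of $U^*$ simulate a fine operation. The process thus becomes an algorithm with $2q$ queries.

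Suppose that its output $v$ approximates the eigenfunction $u=(x_0,\varrho x_0)$, and let $(x,y)$ be the component of $v$ in the block of $J$. If the error is measured in $\|\cdot\|_b$, then

$$|x-x_0|\le\varepsilon\|u\|_b\le\sqrt2\,\varepsilon|x_0|.$$

If it is measured in the energy norm, we use that the block is invariant and that $\|\tilde A_J^{-1}\|\le\frac32\hat\mu\le\frac32\tilde\mu_i$. This gives

$$|x-x_0|^2\le\tfrac32\tilde\mu_i\,\varepsilon^2\|u\|_{\tilde a}^2=\tfrac32\varepsilon^2\|u\|_b^2\le3\varepsilon^2|x_0|^2 .$$

In both cases $x$ approximates an eigenvector of $U$ to accuracy $2\varepsilon$. For large $K$, Corollary 3.1 gives

$$B\log2\ge(1-\delta/2)\,n_i\Psi(2q,L-\log2).$$

By (3.1), the right side is at least $(1-\delta)n_i\Psi(2q,L)$ when $K$ is large. This is (4.6). $\square$

Taking $\delta=1/2$ and using (3.1), we obtain the following form of the bound.

**Corollary 4.1.** *Assume (4.1) and $L\ge\max\{C,\sqrt{\log m}\}$. For each of at least $m/2$ indices $i\le m$, a $(q,B)$-process that computes the $i$-th eigenfunction of every admissible operator to accuracy $\varepsilon$, with probability at least $1/2$, satisfies*

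$$q\ge cw\qquad\text{or}\qquad B\ge c\,wL\min\{1,L/q\}.\tag{4.7}$$

**Remark 4.1.** Without data exchange, the budgets of the $m$ processes add up to at least $cmw$. For $N_H=O(m)$ this is order $m^2$, which is also the number of inner products in one full orthogonalization. A budget of $O(L)$ fine operations per process is possible only if $N_H\ge c\,m^{1+d/2}L^{-d/2}$.

Intermediate levels do not remove the obstruction. Any level that satisfies (4.1) may be chosen as $V_H$, and all work up to that level is then free. There is no conflict with the theorems of [15], which assume a smallness condition on the coarse space.

**Theorem 4.2.** *Assume (4.1), and let $i\in\mathcal I$ and $q\le n_i/4$. A $(q,0)$-process returns a number $\lambda$ with $|\lambda-\tilde\lambda_i|\le m^{-6}\tilde\lambda_i$ with probability at most $C/\sqrt{\log w}$.*

*Proof.* On success, Proposition 4.1 gives $|1/\lambda-\tilde\mu_i|\le2m^{-6}\tilde\mu_i\le m^{-5}\ell$. The left side of (4.5) has Lipschitz constant at most one on $[\hat\mu,\infty)$. So $\lambda$ determines $\operatorname{Re}z$ to within $8m^{-5}$.

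Since $|\arccos x-\arccos y|\le\pi\sqrt{|x-y|/2}$, it determines $|\arg z|$ to within $2\pi m^{-5/2}\le n_i^{-2}$. Guess the sign of $\arg z$ and apply Lemma 3.3 with $p=2q$. $\square$

**Remark 4.2.** The eigenvalues $\tilde\lambda_i$, $i\in\mathcal I$, are double. This is not the source of the difficulty, since the process may return any vector of the eigenspace. The doubling comes from identifying $\mathbb R^{2n}$ with $\mathbb C^n$. For complex Hermitian problems the same construction, with $n=|J|$, makes these eigenvalues simple.

## 5. Sharpness of the lower bound

This section gives two upper bounds in the model of Definition 2.2. In both, the sender knows $\tilde A$ and its work is not counted. They show how far the lower bound can be raised, and they are not proposed as practical solvers.

### 5.1 The exact constant on the examples

We combine the Dolph–Chebyshev filter [5] with Shannon's random coding argument.

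**Theorem 5.1.** *Assume (4.1), and let $\tilde A$ be the random operator of Section 4.1. For each $\delta\in(0,1)$ there is $K$ with the following property. Let $i\in\mathcal I$, $n_i\ge K$, $L\ge K\log n_i$ and $1\le q\le n_i$. Then some $(q,B)$-process with*

$$B\le(1+\delta)\,4n_iq\log_2\cosh\frac L{2q}$$

*computes the $i$-th eigenfunction to accuracy $\varepsilon$ with probability at least $9/10$.*

*Proof.* Write $n=n_i$, $p=2q$, $L'=L+\log n$ and $\beta=L'/p$. By (4.3), the product $\tilde A_J(x,y)$ reveals $U^*y$ and $U(x+\xi y)$. Here $y$ and $x+\xi y$ can be chosen freely. So $q$ products provide $U^{-q}g,\dots,U^qg$ for any given $g$.

*The filter.* Let $\mathrm{Ch}_p$ be the Chebyshev polynomial of degree $p$. The formula

$$P(e^{\mathrm i\theta})=e^{\mathrm ip\theta/2}\,\mathrm{Ch}_p\big(\cosh\beta\cos(\theta/2)\big)$$

defines a polynomial $P$ of degree $p$. Its maximum modulus on the circle is $P(1)=\cosh L'$. For real $x$ put

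$$\phi(x)=\operatorname{arccosh}\max\{1,|x|\}=\frac1\pi\int_0^\pi\log|2x-2\cos t|\,dt,$$

and let $\mathcal G(e^{\mathrm i\theta})=\phi(\cosh\beta\cos(\theta/2))$. Then $|P|\le e^{p\mathcal G}$ on the circle. By Fubini's theorem, the mean of $\mathcal G$ is

$$\log\cosh\beta+\frac1\pi\int_0^\pi\phi(\cos t/\cosh\beta)\,dt=\log\cosh\beta .$$

The set $\{\mathcal G>0\}$ has normalized measure at most $\min\{1,\beta\}$. Thus the function $f=2p\,\mathcal G+\mathbf 1_{\{\mathcal G>0\}}$ satisfies $0\le f\le2L'+1$, and its mean is at most

$$\Psi'=\Psi(p,L')+\min\{1,\beta\}.$$

*The eigenvalues of $U$.* The eigenvalues $z_l$ form a determinantal process with a positive semidefinite kernel and constant intensity [10, Chapter 3]. By Hadamard's inequality, the $k$-point correlation function is at most $n^k$ with respect to normalized arc length. Expanding the product gives $\mathbb E\prod_l(1+\psi(z_l))\le e^{n\bar\psi}$ for every $\psi\ge0$ with mean $\bar\psi$. The choice $\psi=e^{tf}-1$ yields the Chernoff bound

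$$\mathbb P\Big(\sum_lf(\bar\sigma z_l)>(1+\delta/2)n\Psi'\Big)\le\exp\Big(-\frac{\delta^2n\Psi'}{12(2L'+1)}\Big)\le e^{-c\delta^2\min\{n,L\}}$$

for each fixed $|\sigma|=1$. Take a grid of $7p$ equally spaced points $\sigma$. For large $K$, with probability at least $19/20$, the sum is at most $R:=(1+\delta/2)n\Psi'$ at every grid point. Assume that this event occurs.

*The message.* Let $z_1$ be the eigenvalue of $U$ that belongs to $\tilde\lambda_i$. The sender chooses a grid point $\sigma$ within arc distance $1/(2p)$ of $z_1$. Bernstein's inequality gives $|P(\bar\sigma z_1)|\ge e^{L'}/4$.

Let $g$ be a standard complex Gaussian vector, with coordinates $g_l$ in an orthonormal eigenbasis of $U$. Call $g$ *good* if

- $|g_1|\ge1$;
- $|g_l|\le e^{-p\mathcal G(\bar\sigma z_l)}$ for all $l\ne1$ with $\mathcal G(\bar\sigma z_l)>0$;
- the sum of $|g_l|^2$ over the remaining $l\ne1$ is at most $2n$.

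The variables $|g_l|^2$ are independent standard exponentials. Hence, given $U$, the vector $g$ is good with probability at least $e^{-R-2}$.

The process draws $\lceil e^{R+5}\rceil$ independent copies of $g$. With probability at least $19/20$, one of them is good. The sender transmits its index, the point $\sigma$, and a number $\hat\varrho$ within $\varepsilon/4$ of the number $\varrho$ in Proposition 4.1(b).

*The output.* The process computes $x=U^{-q}P(\bar\sigma U)g$ and returns $(x,\hat\varrho x)$. The component $x_0$ of $x$ along the target eigenvector satisfies $|x_0|\ge e^{L'}/4$, while $|x-x_0|^2\le3n$. For large $n$ this gives $|x-x_0|\le\varepsilon|x_0|/4$. The output is therefore within $\varepsilon|x_0|$ of the eigenfunction $(x_0,\varrho x_0)$.

The length of the message satisfies $B\log2\le R+CL$. By (3.1), as $K\to\infty$ we have $\Psi'=(1+o(1))\Psi(p,L)$ and $L=o(n\Psi(p,L))$. This proves the stated bound. $\square$

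### 5.2 A process for all admissible operators

For a general admissible operator, we filter a preconditioned residual. The preconditioner is a coarse-space analogue of absolute value preconditioning [14]. With $\Delta$ from Lemma 2.1, put

$$L_h=\log(20N_h/\varepsilon),\qquad k_i(s)=\#\{j:|\tilde\mu_j-\tilde\mu_i|\le s\},$$

and for real $\sigma$ define

$$S=\tfrac13(\tilde T-\sigma)\big((T_H-\sigma)^2+\Delta^2\big)^{-1}(\tilde T-\sigma).$$

One application of $S$ costs two fine solves. Let $10L_h\le q\le N_h$, and put $t=10L_h/q$ and $r=\lfloor q/2\rfloor$. Fix an orthonormal basis $\{\varphi_l\}$ of $V_h$.

> **Algorithm 1: Filtering with a short message**
>
> 1. Receive a shift $\sigma$ and a sparse vector $\hat g=\sum_l\hat c_l\varphi_l$.
> 2. Let $P$ be the Chebyshev polynomial of degree $r$ for the interval $[t^2/18,1]$, scaled so that $P(0)=1$.
> 3. Return $P(S)\hat g$.

**Theorem 5.2.** *Let $0<\varepsilon<1$ and $10L_h\le q\le N_h$. For every admissible operator and every $i$, there is a message of*

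$$B\le CL_h\,k_i(20\Delta L_h/q)$$

*bits with which Algorithm 1 computes the $i$-th eigenfunction to accuracy $\varepsilon$, using at most $q$ solves.*

*Proof.* Let $u$ be a unit eigenfunction for $\tilde\lambda_i$. By Lemma 2.1, $\tilde\mu_i$ lies in a known interval of length $\Delta$. So $CL_h$ bits specify a shift with $|\sigma-\tilde\mu_i|\le\varepsilon\Delta/q^2$.

Since $\|\tilde T-T_H\|\le\Delta$, each of the operators $(T_H-\sigma)^2+\Delta^2$ and $(\tilde T-\sigma)^2+\Delta^2$ is at most three times the other. Hence

$$\tfrac19S_0\le S\le S_0\le I,\qquad S_0=(\tilde T-\sigma)^2\big((\tilde T-\sigma)^2+\Delta^2\big)^{-1}.$$

It follows that $\|Su\|_b\le b(Su,u)^{1/2}\le\varepsilon/q^2$. Let $E$ be the spectral projection of $S$ for $[0,t^2/18)$. By the min-max principle, its rank $k$ is at most $k_i(2t\Delta)$.

Choose $k$ of the vectors $E\varphi_l$ that span maximal volume. By Cramer's rule, every $E\varphi_l$ is a combination of them with coefficients of modulus at most one. Hence $Eu=Eg$ for a vector $g$ with at most $k$ nonzero coordinates, each of modulus at most $\sqrt{N_h}$. Round these coordinates to within $\varepsilon/(5N_h)$ to obtain $\hat g$. Their positions and values take $CkL_h$ bits.

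On $[0,1]$ we have $|P|\le1$, and Markov's inequality for polynomials gives $|P'|\le2r^2$. On $[t^2/18,1]$ we have $|P|\le2e^{-2rt/\sqrt{18}}\le\varepsilon/(10N_h)$. Now

$$P(S)\hat g-u=P(S)(\hat g-g)+P(S)(I-E)(g-u)+(P(S)-I)u .$$

Since $\|g-u\|_b\le2N_h$, the three terms have norms at most $\varepsilon/5$, $\varepsilon/5$ and $\varepsilon/2$. $\square$

**Remark 5.1.** Suppose that $V_H$ is a linear finite element space on a quasi-uniform mesh, so that $\Delta\le CN_H^{-2/d}$. Suppose also that $\varepsilon\le h\le1/2$, so that $L_h\le CL$. Finally, assume that $k_i(s)\le C(1+m^{1+2/d}s)$, which is the density that Weyl's law suggests for $i$ of order $m$.

Then Theorem 5.2 gives $B\le CwL^2/q$ for $10L_h\le q\le w$. This is the order of (4.7). In this range, a lower bound of higher order would have to use more tightly clustered eigenvalues.

## 6. Concluding remarks

For methods that see the fine operator only through products and unshifted solves, the coarse dimension, the number of fine operations and the amount of data exchange cannot all be small. Under (4.1) and the accuracy condition of Corollary 4.1, they obey (4.7) with $w=m(m/N_H)^{2/d}$. On the examples, the exact trade-off is (1.2) in the range common to Theorems 4.1 and 5.1.

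Thus no change in the selection rule, the acceleration or the choice of coarse space can give the method of [15] a number of fine operations per process independent of $m$, with $N_H=O(m)$ and no data exchange, for all admissible operators. Such a method has to use further structure, for instance locality or a solver for shifted fine problems. We have not determined the trade-off for strongly clustered spectra, or when the work of the sender is also counted.
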